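# Minimax inference for discretely sampled stable Lévy integrals with irregular volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integral of a volatility $\sigma$ against a symmetric stable process of index $\alpha<2$, observed at $n$ equidistant times in $[0,1]$. The volatility lies between two known positive constants. If it is deterministic and otherwise arbitrary, the minimax mean squared error for $\alpha$ is of order $(\log n)/n$. For the integrated scale $\int\sigma^\alpha$ it is of order $(\log n)/n$ when $\alpha$ is known and $(\log n)^3/n$ when it is not. We obtain the exact constants, which involve a complete elliptic integral. If the volatility is predictable and Hölder continuous with known exponent $\iota\in[0,1]$, the minimax rate for $\alpha$, and for the integrated scale with $\alpha$ known, is $n^{-\min\{(1+\iota)/3,\,1/2\}}$. Hence smoothness is worth only logarithmic factors for deterministic volatility, whereas for predictable volatility the parametric rate is attainable if and only if $\iota\ge1/2$.

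*JEL classification:* C13, C14

*Keywords:* Blaschke product; Integrated scale; Minimax constant; Predictable volatility; Stable index; Stable process

## 1. Introduction

For a Brownian integral observed at $n$ equidistant times, realized variance estimates the integrated variance at the rate $n^{-1/2}$ whenever the volatility is bounded. The volatility need not be continuous, and it may respond to the past of the process in any way. In this paper we ask how much of this robustness survives under heavy tails. We consider the model

$$X_t=\int_0^t\sigma(s)\,dZ_s,\qquad 0\le t\le1,\tag{1}$$

where $Z$ is a symmetric stable Lévy process of index $\alpha\in(0,2)$. The quantities of interest are $\alpha$ and the integrated scale $V=\int_0^1\sigma^\alpha(s)\,ds$, which is the counterpart of integrated variance.

Zhao and Wu (2009) showed that $\alpha$ can be estimated at the rate $n^{-1/2}$ if $\sigma$ is positive, deterministic and Hölder continuous with exponent $\iota>1/2$. Their estimator compares increments at two time scales, and smoothness makes neighbouring increments nearly identically distributed. For constant volatility, see Aït-Sahalia and Jacod (2008) and Brouste and Masuda (2018). Todorov and Tauchen (2011) and Todorov (2015) treated volatilities that are Itô semimartingales, and Kulyk and Masuda (2026) treated Hölder functions of the state. See Corcuera et al. (2007) and Masuda (2015) for power and multipower variations. These results all use some regularity of $\sigma$, and they leave two questions. What is lost if regularity is dropped altogether? And does it matter that $\sigma$ is deterministic?

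We answer both questions for volatilities lying between two known positive constants. For deterministic $\sigma$, remarkably little is lost. With no continuity at all, the minimax rate for $\alpha$, and for $V$ when $\alpha$ is known, is $\sqrt{(\log n)/n}$. The logarithm cannot be removed, and we determine the constant in front of it. For predictable $\sigma$ the answer is different. Without continuity the rate drops to $n^{-1/3}$, and under a Hölder condition with known exponent $\iota<1/2$ it is $n^{-(1+\iota)/3}$. Thus the exponent $1/2$ of Zhao and Wu is nearly immaterial in their own model, but it is the exact threshold for the parametric rate once volatility can respond to jumps.

The deterministic problem is related to semiparametric mixtures. Ishwaran (1996, 1999) showed that the shape parameter of a Weibull mixture has zero information, and found optimal rates under moment conditions on the mixing law. The rate $n^{-1/3}$ is familiar from tail index estimation under a second order condition (Hall and Welsh, 1984). Lower bounds built from characteristic functions were used by Jacod and Reiß (2014). Closest to our predictable construction is Liu (2026), who showed that jumps reacting to the price within a sampling interval worsen the minimax rates for functionals of a Brownian volatility by logarithmic factors. We use the same idea of reaction within an interval. Here it acts through the scale of a given stable process and changes the exponent. We are not aware of earlier minimax results for (1) over either of our classes.

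The paper is organized as follows. Section 2 collects properties of stable integrals and defines a preliminary estimator. Sections 3 and 4 treat deterministic and predictable volatility, respectively. Proofs are given in Section 5.

## 2. Stable Lévy integrals

We normalize $Z$ by $\mathbb E e^{iuZ_t}=e^{-t|u|^\alpha}$ and observe $X_{i/n}$, $0\le i\le n$. Write

$$D_i=X_{i/n}-X_{(i-1)/n},\qquad Y_i=n^{1/\alpha}D_i,\qquad v_i=n\int_{(i-1)/n}^{i/n}\sigma^\alpha(s)\,ds,$$

so that $V=n^{-1}\sum v_i$. Let $f_v=f_{\alpha,v}$ be the density of $Z_v$. For $0<\operatorname{Re}s<2$ we have

$$|y|^s=sR(s)\int_0^\infty\frac{1-\cos uy}{u^{1+s}}\,du,\qquad R(s)=\frac{2^s\,\Gamma((1+s)/2)}{\sqrt\pi\,\Gamma(1-s/2)}.\tag{2}$$

The Lévy density of $Z$ is $\Pi(y)=\alpha R(\alpha)|y|^{-1-\alpha}/2$. We shall use the following standard properties.

(i) If $\sigma$ is deterministic, the $Y_i$ are independent with densities $f_{v_i}$. By (2), $\int|y|^{\alpha s}f_v(y)\,dy=v^s\Gamma(1-s)R(\alpha s)$ for $0<\operatorname{Re}s<1$.

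(ii) We have $f_v(y)\asymp v(v^{1/\alpha}+|y|)^{-1-\alpha}$, and $f_v(y)/\Pi(y)\to v$ as $|y|\to\infty$. For $j=1,2$, $|\partial_\alpha^jf_{\alpha,v}(y)|\le C\log^j(2+|y|)f_{\alpha,v}(y)$. These statements are locally uniform in $\alpha$, and the last two are also locally uniform in $v$. See Blumenthal and Getoor (1960) and Aït-Sahalia and Jacod (2008).

(iii) Let $L$ be analytic in the sector $|\arg\lambda|\le\pi/4$, $\lambda\neq0$, and real on $(0,\infty)$. Suppose that $|L(\lambda)|\le|\lambda|^\gamma e^{-c|\lambda|}$ there, with $\gamma,c>0$. Then the function with Fourier transform $L(|u|^\alpha)$ is bounded by $C(1+|y|)^{-1-\alpha\gamma}$. This follows by rotating the inversion integral to the ray $\arg u=\pi/8$.

(iv) If $\sigma$ is bounded and predictable, Itô's formula gives, for $u>0$ and $s<t$,

$$\mathbb E[1-\cos u(X_t-X_s)\mid\mathcal F_s]=u^\alpha\,\mathbb E\Big[\int_s^t\sigma^\alpha(r)\cos u(X_r-X_s)\,dr\ \Big|\ \mathcal F_s\Big].$$

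We now introduce the parameter classes. Fix $0<\underline\sigma<\bar\sigma$, $M>0$, and a compact interval $\mathcal I\subset(0,2)$ with nonempty interior. These are known to the statistician.

**Definition 1.** Let $\mathcal D$ be the set of deterministic measurable functions $\sigma:[0,1]\to[\underline\sigma,\bar\sigma]$. Let $\mathcal P_0$ be the set of predictable processes with values in $[\underline\sigma,\bar\sigma]$, on any filtered space on which $Z$ is a Lévy process. For $0<\iota\le1$, let $\mathcal P_\iota$ consist of those $\sigma\in\mathcal P_0$ for which $|\sigma(t)-\sigma(s)|\le M|t-s|^\iota$.

Put $a_*=\min_{\mathcal I}\underline\sigma^\alpha$ and $b_*=\max_{\mathcal I}\bar\sigma^\alpha$. Estimators of $\alpha$ and $V$ are projected onto $\mathcal I$ and $[a_*,b_*]$, and take an arbitrary value there when their formula is undefined. Define

$$\xi_i(u)=1-\cos uD_i,\qquad\Phi(u)=\frac1n\sum_{i=1}^n\xi_i(u),\qquad N(\ell)=\min\{j\ge0:\Phi(2^j)\ge\ell\}.$$

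By (iv), $\Phi(u)\approx Vu^\alpha/n$ when $u^\alpha/n$ is small. This suggests the preliminary estimator

$$\check\alpha=\log_2\frac{\Phi(2^{N+1})}{\Phi(2^N)},\qquad N=N(\ell_0n^{-1/3}),\tag{3}$$

where $\ell_0>0$ is a small constant depending only on $a_*$ and $b_*$.

Finally, $\mathcal S$ denotes the Schwartz space on $\mathbb R$, and $\mathcal S_+$ the space of its restrictions to $[0,\infty)$. For $\theta\in\mathcal S$ write $\hat\theta(z)=\int e^{-zt}\theta(t)\,dt$. The Hankel transform $\mathcal H\phi(\lambda)=\int_0^\infty J_0(2\sqrt{\lambda t})\phi(t)\,dt$ is the Fourier transform of radial functions in the plane. It maps $\mathcal S_+$ continuously onto itself, and

$$v\int_0^\infty e^{-\lambda v}\mathcal H\phi(\lambda)\,d\lambda=\int_0^\infty e^{-t/v}\phi(t)\,dt,\qquad v>0.\tag{4}$$

## 3. Deterministic volatility: the cost of no smoothness

When $\sigma\in\mathcal D$, each increment has its own unknown scale $v_i$, and nothing can be borrowed from its neighbours. We therefore look for a function $g$ whose mean under $f_v$ is almost exactly $v$, simultaneously for all $v$ in an interval.

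The Cauchy case $\alpha=1$ shows how this can be done. Here $f_v$ is the Poisson kernel of a half-plane, so that

$$\int y\sin(\tau/y)\,f_v(y)\,dy=v(1-e^{-\tau/v}).$$

For large $\tau$ the variance is about $v\tau$ and the bias is exponentially small. Taking $\tau\asymp\log n$ gives a mean squared error of order $(\log n)/n$. To reach the best constant, we replace $e^{-\tau/v}$ by a rational function that is smaller on the relevant interval and has asymptotically the same effect on the variance.

Fix an interval $[a,b]\subset(0,\infty)$. Let $w_j$, $1\le j\le k$, be the $(j-1/2)/k$ quantile of the law on $[a,b]$ with density proportional to $[(w^2-a^2)(b^2-w^2)]^{-1/2}$. Put

$$B(v)=\prod_{j=1}^k\frac{v-w_j}{v+w_j},\qquad\tau=2\sum_{j=1}^kw_j,\qquad\varrho=\varrho(a,b)=\frac b{2K(a/b)},\tag{5}$$

where $K(x)=\int_0^1[(1-t^2)(1-x^2t^2)]^{-1/2}dt$. The nodes are the classical ones for Zolotarev's problem in rational approximation; see Beckermann and Townsend (2017). On $[a,b]$, the Blaschke product $B$ has size about $e^{-\tau/(2\varrho)}$.

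For general $\alpha$, define an operator $\mathcal T$ on $\mathcal S$ by

$$\widehat{\mathcal T\theta}(z)=B(\tau/z)\,e^z\,\hat\theta(z),\qquad z\in i\mathbb R,\tag{6}$$

and consider two classes of real functions,

$$\mathcal A_0=\Big\{\phi\in C_c^\infty(1,\infty):\int\phi(t)\frac{dt}t=1\Big\},\qquad\mathcal A_1=\{\phi\in C_c^\infty[0,\infty):\phi=1\text{ on }[0,1]\}.$$

For $j=0,1$ choose $\phi_j\in\mathcal A_j$, and set $\tilde\phi_j(t)=-\int_t^\infty\mathcal T\phi_j'$ and $m_j=-(\mathcal H\tilde\phi_j)'$. Our basic statistics are

$$U_j(\beta)=\tau\int_0^\infty\Phi\big((n\lambda/\tau)^{1/\beta}\big)\,m_j(\lambda)\,d\lambda,\qquad\beta\in\mathcal I.\tag{7}$$

If all $v_i$ lie in $[a,b]$, then $U_0(\alpha)$ and $U_1(\alpha)$ have means very close to $0$ and $V$. We estimate $\alpha$ by one Newton step, and $V$ by substitution:

$$\hat\alpha=\check\alpha-\frac{U_0(\check\alpha)}{U_0'(\check\alpha)},\qquad\hat V=U_1(\alpha),\qquad\tilde V=U_1(\hat\alpha).\tag{8}$$

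Theorem 1 gives the exact asymptotic minimax risks. The infima are over all estimators based on $(X_{i/n})_{i\le n}$.

**Theorem 1.** *Let*

$$\kappa_\alpha=\frac{\sqrt\pi}{\Gamma(1-\alpha/2)\,\Gamma((1+\alpha)/2)},\qquad\Lambda_\alpha=\kappa_\alpha\,\varrho(\underline\sigma^\alpha,\bar\sigma^\alpha).$$

*Then, as $n\to\infty$:*

(i) *For each known $\alpha\in(0,2)$,*
$$\inf_{V_n}\sup_{\sigma\in\mathcal D}\frac{\mathbb E(V_n-V)^2}{\Lambda_\alpha V}\sim\frac{\log n}n.$$

(ii) *For the index,*
$$\inf_{\alpha_n}\sup_{\alpha\in\mathcal I,\,\sigma\in\mathcal D}\frac{V\,\mathbb E(\alpha_n-\alpha)^2}{\alpha^2\Lambda_\alpha}\sim\frac{\log n}n.$$

(iii) *For the integrated scale with unknown index,*
$$\inf_{V_n}\sup_{\alpha\in\mathcal I,\,\sigma\in\mathcal D}\frac{\mathbb E(V_n-V)^2}{\Lambda_\alpha V}\sim\frac{(\log n)^3}n.$$

The estimators (8) attain these risks to within any prescribed factor $1+\epsilon$, with $\tau$ slightly larger than $\varrho\log n$ and suitable $\phi_0,\phi_1$. In (ii) and (iii) the tuning is selected by means of $\check\alpha$; see Section 5.3.

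Parts (i) and (ii) say that the relative errors for $V$ and $\alpha$ are governed by the same effective sample size, $nV/(\Lambda_\alpha\log n)$. The constant has two factors. The first depends only on the index: $\kappa_1=1$, and $\kappa_\alpha\sim2-\alpha$ as $\alpha\uparrow2$, in agreement with the absence of a logarithm for Brownian motion. The second depends on the range of the volatility, and $\varrho(a,b)\to b/\pi$ as $a\downarrow0$.

For fixed $n$, any scales $v_i\in(\underline\sigma^\alpha,\bar\sigma^\alpha)$ are generated by an infinitely differentiable $\sigma\in\mathcal D$. The proof therefore shows that the lower bounds persist for smooth volatilities when no bound is placed on their derivatives.

## 4. Predictable volatility: the threshold 1/2

The estimators of Section 3 exploit the exact form of the law of $Y_i$. A predictable volatility can destroy this form by changing after a large jump and before the next observation.

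Suppose that $\sigma^\alpha$ can move by $h$ within one sampling interval. Jumps that make $|Y_i|^\alpha$ exceed $\tau$ occur in a fraction $1/\tau$ of the intervals. Reacting to them shifts $V$ by $h/\tau$, but changes their frequency only by the relative amount $h/\tau$. There are about $n/\tau$ such jumps, so the change is invisible when $nh^2/\tau^3$ is small. With $h=n^{-\iota}$, this leads to the rate

$$r_n=n^{-\min\{(1+\iota)/3,\,1/2\}}.$$

To attain it, we invert $x=1-e^{-v\lambda}$ by the series $v\lambda=\sum_jx^j/j$. As in multipower variation, we estimate powers of $x$ by products over consecutive increments. With $p=\lceil\log n\rceil$, let

$$\Psi(u)=\frac1n\sum_{i=1}^{n-p}\sum_{j=1}^p\frac1j\prod_{l=0}^{j-1}\xi_{i+l}(u).$$

Take $N=N(\ell)$ with $\ell=\ell_0\min\{1,n^{(2\iota-1)/3}\}$, and define

$$\bar\alpha=\log_2\frac{\Psi(2^{N+1})}{\Psi(2^N)},\qquad\bar V=n2^{-N\alpha}\Psi(2^N).\tag{9}$$

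**Theorem 2.** *Let $\iota\in[0,1]$ be known. Then*

$$\inf_{\alpha_n}\sup_{\alpha\in\mathcal I,\,\sigma\in\mathcal P_\iota}\mathbb E(\alpha_n-\alpha)^2\asymp r_n^2,$$

*and, for each known $\alpha\in(0,2)$,*

$$\inf_{V_n}\sup_{\sigma\in\mathcal P_\iota}\mathbb E(V_n-V)^2\asymp r_n^2.$$

*The estimators (9) attain these rates.*

For every $\iota<1/2$, Theorems 1 and 2 exhibit a polynomial gap. An arbitrary bounded deterministic volatility is easier to handle than a predictable one that is Hölder continuous with exponent $0.49$. For estimating $V$, no such gap exists when $\alpha=2$.

As usual in minimax theory, the least favourable volatilities in both theorems depend on $n$ and on the sampling grid. The results are asymptotic, and they concern an exactly stable symmetric driver without drift. We do not study finite sample behaviour or adaptation to $\iota$.

## 5. Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $k$ or $\sigma$. They may depend on fixed test functions and intervals. We write $\mathbb E_i$ for conditional expectation given $\mathcal F_{i/n}$, and $\lambda_j=2^{j\alpha}/n$.

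### 5.1. The preliminary estimator

**Lemma 1.** *Let $\ell_0$ be small enough, $\ell_0n^{-1/3}\le\ell\le\ell_0$, and $N=N(\ell)$. Uniformly over $\alpha\in\mathcal I$ and $\sigma\in\mathcal P_0$, with probability $1-O(n^{-2})$,*

$$c\ell\le\lambda_N<\lambda_{N+1}\le\min\{C\ell,1/(8b_*)\},\qquad|\check\alpha-\alpha|\le Cn^{-1/3}\sqrt{\log n}.$$

**Proof.** Put $\lambda=u^\alpha/n$. Property (iv) gives $\mathbb E_{i-1}\xi_i\le b_*\lambda$, and hence $\mathbb E_{i-1}\xi_i^2\le2b_*\lambda$. A second application gives $|\mathbb E_{i-1}\xi_i-\lambda\mathbb E_{i-1}v_i|\le b_*^2\lambda^2$. Apply Freedman's (1975) inequality to $\sum(\xi_i-\mathbb E_{i-1}\xi_i)$ and to $\sum(v_i-\mathbb E_{i-1}v_i)$. With probability $1-O(n^{-2})$, for all of the $O(\log n)$ indices $j\ge 0$ with $\lambda_j\le1$,

$$|\Phi(2^j)-V\lambda_j|\le b_*^2\lambda_j^2+C\sqrt{\lambda_j(\log n)/n}+C(\log n)/n.$$

On this event, for small $\ell_0$ and large $n$, we have $\Phi(2^j)<\ell$ if $\lambda_j\le\ell/(2b_*)$, and $\Phi(2^j)\ge\ell$ if $2\ell/a_*\le\lambda_j\le8\ell/a_*$. Since $\lambda_{j+1}/\lambda_j<4$, the first assertion follows. For $\ell=\ell_0n^{-1/3}$, the relative errors in the numerator and denominator of (3) are $O(n^{-1/3}\sqrt{\log n})$. This gives the second. ◇

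### 5.2. Lemmas for Theorem 1

**Lemma 2.** *We have $\tau=c_0k+O(1)$ for some $c_0>0$, and $b-w_k\ge ck^{-2}$. For $k\ge2$,*

$$\max_{[a,b]}|B|\le k^Ce^{-\tau/(2\varrho)},\qquad\min_j|B'(w_j)|\ge k^{-C}e^{-\tau/(2\varrho)}.$$

**Proof.** Let $\rho(w)=[(w^2-a^2)(b^2-w^2)]^{-1/2}$. Then $\int_a^b2w\rho(w)\,dw=\pi$, and

$$\int_a^b\log\frac{v+w}{|v-w|}\,\rho(w)\,dw=\frac{\pi K(a/b)}b,\qquad a\le v\le b.$$

Indeed, the left side is continuous in $v\ge0$ and vanishes at $0$. After the substitution $x=w^2$, its derivative is the Hilbert transform of the arcsine density. It equals $\pi[(a^2-v^2)(b^2-v^2)]^{-1/2}$ on $(0,a)$ and zero on $(a,b)$.

Let $\omega$ be the quantile function of the normalized $\rho$. It satisfies $|\omega(x)-\omega(x')|\ge c|x-x'|^2$, and $\tau=2k\int_0^1\omega+O(1)$. This proves the first two assertions.

For $v=\omega(x_0)$, consider the function $x\mapsto\log[(v+\omega(x))/|v-\omega(x)|]$. It is nonnegative, monotone on each side of $x_0$, and at most $C+2\log(1/|x-x_0|)$. Its sum over those points $(j-1/2)/k$ that lie at distance at least $1/k$ from $x_0$ thus differs from $k$ times its integral by $O(\log k)$. By the two integral identities, this sum is $\tau/(2\varrho)+O(\log k)$. The omitted terms are nonnegative, which bounds $|B(v)|$. If $v=w_j$, only the $j$th term is omitted, and the sum equals $-\log|2w_jB'(w_j)|$. ◇

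For a finite signed measure $\mu$ on $[a,\infty)$, let $\|\mu\|$ be its total variation, and put

$$q_\mu=\int f_w\,d\mu(w),\qquad\psi_\mu(t)=\tau\int e^{-t\tau/w}\,d\mu(w),\quad t\ge0.$$

The total mass of $\mu$ is $\psi_\mu(0)/\tau$. If $\mu$ has compact support, its first moment is $\int_0^\infty\psi_\mu$. Write $A(z)=B(\tau/z)$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, and let $\theta_x(t)=\chi(t)e^{-xt}$.

**Lemma 3.** (a) *The operators $\mathcal T$ are equicontinuous on $\mathcal S$, and $\mathcal T\theta\to\theta$ as $k\to\infty$.*

(b) *If $\theta$ vanishes on $(-\infty,1]$, then $\mathcal T\theta$ vanishes on $(-\infty,0]$ and (6) extends to $\operatorname{Re}z\ge0$.*

(c) *If $\theta\in C_c^\infty(\mathbb R)$ vanishes on $[1,\infty)$, then $\mathcal T\theta=\psi_\nu$ on $[0,\infty)$ for a signed measure $\nu$ on the nodes with $\|\nu\|\le k^Ce^{\tau/(2\varrho)}$.*

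(d) *Let $b<w\le\tau$ and $x=\tau/w$. Then $\tau A(x)e^x\,\mathcal T\theta_x=\psi_{\delta_w+\nu_w}$ on $[0,\infty)$, where $\nu_w$ is carried by the nodes and $\|\nu_w\|\le k^Ce^{\tau/(2\varrho)}$ uniformly in $w$. Moreover, $0<A(x)e^x\le1$, and $A(x)e^x\to1$ for fixed $x$.*

**Proof.** On $z=iy$, the multiplier in (6) is $\exp\{i[y-2\sum_j\arctan(w_jy/\tau)]\}$. We have $\sum2w_j/\tau=1$ and $\max w_j/\tau\to0$. Hence each derivative of the multiplier is bounded uniformly in $k$, and the multiplier tends to $1$ locally uniformly together with its derivatives. This proves (a). Since $A$ is analytic and bounded in the right half-plane, (b) follows from the Paley–Wiener theorem.

In (c), $e^z\hat\theta(z)=\int\theta(r)e^{z(1-r)}dr$ is entire, and is $O((1+|z|)^{-2})$ in the left half-plane. For $t\ge0$, close the contour in

$$\mathcal T\theta(t)=\frac1{2\pi i}\int_{i\mathbb R}e^{zt}A(z)e^z\hat\theta(z)\,dz$$

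to the left. The poles are $-\tau/w_j$. Since $A(-z)=1/A(z)$, the residues of $A$ have moduli $\tau/(w_j^2|B'(w_j)|)$, and Lemma 2 applies.

In (d), $e^z\hat\theta_x(z)=(z+x)^{-1}\int\chi'(r)e^{-xr}e^{z(1-r)}dr$. The same argument applies, with an additional pole at $-x$ that contributes $e^{-xt}/(A(x)e^x)$. Its distance from the other poles is at least $c\tau k^{-2}$, by Lemma 2. The last assertions follow from $(1-r)/(1+r)=e^{-2r+O(r^3)}$ as $r\to0$, and $0<(1-r)/(1+r)\le e^{-2r}$ for $0\le r<1$. ◇

The next lemma identifies $\kappa_\alpha$ by a Wiener–Hopf factorization. Define

$$\Omega(s)=\frac{\Gamma((1+\alpha s)/2)}{\Gamma((1+\alpha)/2)\,\Gamma(1+\alpha(s-1)/2)}.$$

This function is analytic and has no zeros in $\operatorname{Re}s\ge1/2$. It satisfies $\Omega(1)=1$ and, by Stirling's formula, $|\Omega(s)|\asymp|s|^{(\alpha-1)/2}$ there. On the line $\operatorname{Re}s=1/2$ we have $\bar s=1-s$, and (2) gives

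$$R(\alpha)/|R(\alpha s)|^2=\kappa_\alpha/|\Omega(s)|^2.\tag{10}$$

For real $\phi$ put $\phi^\sharp(s)=\int_0^\infty\phi(t)t^{-s}dt$ and

$$\|\phi\|_\pm^2=\frac1{2\pi}\int_{\operatorname{Re}s=1/2}|\phi^\sharp(s)|^2\Big(\frac{\kappa_\alpha}{|\Omega(s)|^2}\Big)^{\pm1}|ds|.$$

Both norms are jointly continuous in $\alpha$ and $\phi\in\mathcal S_+$. They are invariant under $\phi\mapsto\phi^\circ$, where $\phi^\circ(t)=\phi(1/t)/t$.

**Lemma 4.** (a) *For $\phi\in\mathcal S_+$, let $g_\phi(y)=-\int_0^\infty(1-\cos\lambda^{1/\alpha}y)(\mathcal H\phi)'(\lambda)\,d\lambda$. Then $\int g_\phi^2\,\Pi=\|\phi\|_+^2$.*

(b) *If $\int w^{1/2}d|\mu|<\infty$, then $\int q_\mu^2/\Pi=\|\psi_\mu\|_-^2/\tau$.*

(c) *For $j=0,1$, $\inf_{\phi\in\mathcal A_j}\|\phi\|_\pm^2\le\kappa_\alpha^{\pm1}$.*

**Proof.** Integrating (4) against $v^{-s-1}$ gives

$$\int_0^\infty\mathcal H\phi(\lambda)\lambda^{s-1}d\lambda=\frac{\Gamma(s)}{\Gamma(1-s)}\,\phi^\sharp(s),\qquad0<\operatorname{Re}s<1.\tag{11}$$

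By (2), $\int_0^\infty g_\phi(x^{1/\alpha})x^{-1-s}dx$ equals (11) divided by $R(\alpha s)$. The substitution $x=|y|^\alpha$ turns $\Pi(y)\,dy$ into $R(\alpha)x^{-2}dx$. Now (a) follows from Plancherel's theorem for the Mellin transform and (10).

For (b), property (i) and the definition of $\psi_\mu$ give

$$\int|y|^{\alpha(1-s)}q_\mu(y)\,dy=\Gamma(s)R(\alpha-\alpha s)\int w^{1-s}d\mu,\qquad\psi_\mu^\sharp(s)=\tau^s\Gamma(1-s)\int w^{1-s}d\mu.$$

On the line, the ratio of the two moduli is $|R(\alpha s)|\tau^{-1/2}$. The same Plancherel argument applies.

For (c), let $P=\Omega^{\pm1}$, so that $|P(s)|\asymp|s|^\gamma$ with $|\gamma|<1/2$. Then $\kappa_\alpha^{\mp1}\|\phi\|_\pm^2=(2\pi)^{-1}\int|\phi^\sharp/P|^2|ds|$. This is equivalent to the squared norm of $e^{x/2}\phi(e^x)$ in the Sobolev space $H^{-\gamma}(\mathbb R)$.

Suppose that $F$ is analytic and $O(|s|^{\gamma-1})$ in $\operatorname{Re}s\ge1/2$, and real on the real axis. By the Paley–Wiener theorem, $F$ is the transform of a real function supported in $[1,\infty)$, and that function has finite norm. By translation, mollification and truncation, it is a limit in norm of functions in $C_c^\infty(1,\infty)$.

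For $j=0$, take $F(s)=P(s)/s$. The transforms of the approximants, divided by $P$, converge to $1/s$ in the Hardy space of the half-plane. Their values at $s=1$ therefore tend to $1$, so the approximants can be normalized to lie in $\mathcal A_0$. Finally, $(2\pi)^{-1}\int|s|^{-2}|ds|=1$.

For $j=1$, fix $\phi\in\mathcal A_1$. Then $(1-s)\phi^\sharp(s)=-\int\phi'(t)t^{1-s}dt$ is entire, equals $1$ at $s=1$, and is $O(1/|s|)$ in the half-plane. Hence we may take $F(s)=P(s)/(1-s)-\phi^\sharp(s)$. Adding its approximants to $\phi$ gives elements of $\mathcal A_1$, and $(2\pi)^{-1}\int|1-s|^{-2}|ds|=1$. ◇

### 5.3. Proof of Theorem 1: upper bounds

Fix $\epsilon>0$, and choose $k$ so that $\tau=(1+\epsilon)\varrho\log n+O(1)$. The following estimates are uniform over $\sigma\in\mathcal D$ and those $\alpha\in\mathcal I$ for which $[\underline\sigma^\alpha,\bar\sigma^\alpha]\subset[a,b]$.

By Lemma 3(a,b), $\tilde\phi_j\to\phi_j$ in $\mathcal S_+$ and $\tilde\phi_j(0)=j$. By (4), $\mathbb EU_j(\alpha)=n^{-1}\sum_ih_j(v_i)$, where

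$$h_j(v)=\tau\int_0^\infty(1-e^{-\lambda v/\tau})m_j(\lambda)\,d\lambda=\tau\int_0^\infty e^{-t\tau/v}\tilde\phi_j(t)\,dt=v[\,j+B(v)\Theta_j(\tau/v)\,].$$

Here $\Theta_j(z)=\int_0^\infty\phi_j'(1+t)e^{-zt}dt$, and the last equality uses Lemma 3(b). Both $\Theta_j$ and $\Theta_j'$ decay faster than any power as $z\to+\infty$. Also $|B'|\le Ck$ on $[a,b]$. Lemma 2 therefore gives, on $[a,b]$,

$$h_j(v)=jv+o(n^{-1/2}),\qquad h_j'(v)=j+O(\tau^{-2}).\tag{12}$$

Next, $U_j(\alpha)=(\tau/n)\sum_ig_{\tilde\phi_j}(Y_i/\tau^{1/\alpha})$. The product $(1-\cos uy)(1-\cos u'y)$ is a linear combination of the functions $1-\cos u''y$ with $u''\in\{u,u',u\pm u'\}$. Moreover,

$$\int(1-\cos uy)f_w(y)\,dy=w\int(1-\cos uy)\Pi(y)\,dy+O(w^2|u|^{2\alpha}).$$

Hence $\int g_\phi^2f_w=w\|\phi\|_+^2+O(w^2)$, uniformly over bounded subsets of $\mathcal S_+$. Taking $w=v_i/\tau$ and using (12), we obtain

$$\mathbb E[U_j(\alpha)-jV]^2\le\frac{\tau V}n\big(\|\phi_j\|_+^2+o(1)\big).\tag{13}$$

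Together with Lemma 4(c), this proves the upper bound in (i).

To treat unknown $\alpha$, substitute $\lambda=\tau e^{\beta x}/n$ in (7). Then

$$U_j(\beta)=\tau\int\Phi(e^x)\,\beta\,G_j\big(\beta x-\log(n/\tau)\big)\,dx,\qquad G_j(y)=e^ym_j(e^y),$$

and $G_j$ is bounded in $\mathcal S$. Consequently, for $l\le2$, the derivative $U_j^{(l)}(\beta)$ is an average of $n$ independent variables bounded by $C(\log n)^{l+1}$. Differentiating the expectation of (7) gives

$$\mathbb EU_j'(\alpha)=-\frac1{\alpha n}\sum_{i=1}^nv_i\Big[h_j'(v_i)\log\frac n\tau+\int_0^\infty\lambda\log\lambda\;e^{-\lambda v_i/\tau}m_j(\lambda)\,d\lambda\Big].$$

The last integral is bounded. For $j=0$ it tends to $\int(1+\log\lambda)\mathcal H\phi_0(\lambda)\,d\lambda$. This limit equals $-\phi_0^\sharp(1)=-1$, by continuing (11) to $s=1$ and differentiating. In view of (12),

$$\mathbb EU_0'(\alpha)=V/\alpha+o(1),\qquad\mathbb EU_1'(\alpha)=-(V/\alpha+o(1))\log n.$$

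By Hoeffding's inequality and Lemma 1, there is an event of probability $1-O(n^{-2})$ on which $U_0(\alpha)$, $U_0'(\alpha)$ and $U_1'(\alpha)$ are within $n^{-0.4}$ of their means, and $|\check\alpha-\alpha|\le n^{-0.32}$. On this event, Taylor's formula yields

$$\hat\alpha-\alpha=-(\alpha/V+o(1))\,U_0(\alpha)+O(n^{-0.6}),$$

$$\tilde V-V=U_1(\alpha)-V-(V/\alpha+o(1))(\hat\alpha-\alpha)\log n+O(n^{-0.6}),$$

with deterministic bounds on the $o(1)$ terms. These expansions refer to the estimators before projection, and projection only reduces the errors. By (13),

$$\mathbb E(\hat\alpha-\alpha)^2\le\frac{\alpha^2\tau}{nV}\big(\|\phi_0\|_+^2+o(1)\big),\qquad\mathbb E(\tilde V-V)^2\le\frac{V\tau\log^2n}n\big(\|\phi_0\|_+^2+o(1)\big).$$

By Lemma 4(c) and continuity, each point of $\mathcal I$ has a neighbourhood on which one choice of $(a,b,\phi_0,\phi_1)$ gives (ii) and (iii) to within a factor $1+C\epsilon$. Take a finite subcover, with estimators $\hat\alpha_l$, and a subordinate Lipschitz partition of unity $(e_l)$. Use the estimator $\sum_le_l(\check\alpha)\hat\alpha_l$, and combine the estimators of $V$ in the same way.

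For large $n$, on the event $|\check\alpha-\alpha|\le n^{-0.32}$, the weight $e_l(\check\alpha)$ vanishes unless $\alpha$ lies in the $l$th neighbourhood, and it is at most $e_l(\alpha)+o(1)$. Jensen's inequality gives the same risk bounds on all of $\mathcal I$. Let $\epsilon\downarrow0$. ◇

### 5.4. Proof of Theorem 1: lower bounds

Fix $\alpha$, interior to $\mathcal I$ for (ii) and (iii), and an interval $[a,b]\subset(\underline\sigma^\alpha,\bar\sigma^\alpha)$. Let $G$ be a probability measure with a density in $C_c^\infty(a,b)$ and mean $V_0$. Put $p=\int f_v\,dG$ and $\dot p=\int\partial_\alpha f_{\alpha,v}\,dG$. Lemma 5 constructs the least favourable directions, with $d=1$ when the index moves and $d=0$ when it does not.

**Lemma 5.** *Let $\epsilon>0$ and $d\in\{0,1\}$. There are signed measures $\nu=\nu_k$ on $[a,b]$, of total mass zero and with $\|\nu\|\le k^Ce^{\tau/(2\varrho)}$, such that $q=d\dot p+q_\nu$ satisfies*

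$$\limsup_{k\to\infty}\ \tau\int\frac{q^2}p\le(1+\epsilon)I_d,\qquad I_0=\frac1{\kappa_\alpha V_0},\quad I_1=\frac{V_0}{\alpha^2\kappa_\alpha}.$$

*Moreover, $\int v\,d\nu\to1$ if $d=0$, and $\int v\,d\nu=O(\log\tau)$ if $d=1$.*

**Proof.** We begin with three observations.

First, property (ii) gives $1/p\le(1+\eta)/(V_0\Pi)+C_\eta$ for every $\eta>0$. If $q=q_\mu$ and $\int q^2=o(1/\tau)$, Lemma 4(b) therefore yields

$$\limsup\tau\int q^2/p\le V_0^{-1}\limsup\|\psi_\mu\|_-^2.\tag{14}$$

Second, if $\mu$ has compact support, then (4) gives $\int e^{-\lambda w}d\mu=\tau^{-1}\int_{\tau\lambda}^\infty\mathcal H\psi_\mu$. By Plancherel's theorem, $\int q_\mu^2=O(\tau^{-2})$ whenever $\psi_\mu$ stays bounded in $\mathcal S_+$.

Third, if $\psi_\mu(0)\to0$, the total mass of $\mu$ can be made exactly zero without affecting any of the limits. To do so, subtract an $o(1)$ multiple of the measure that Lemma 3(c) associates with a fixed $\theta\in C_c^\infty(-1,1)$ having $\theta(0)=1$.

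For either value of $d$, choose $\phi\in\mathcal A_d$ with $\|\phi\|_-^2\le(1+\epsilon)/\kappa_\alpha$, and put $\psi=\phi^\circ$.

If $d=0$, then $\psi\in C_c^\infty(0,1)$ and $\int\psi=1$. Take $\nu$ with $\psi_\nu=\mathcal T\psi$. Since $\psi_\nu\to\psi$ in $\mathcal S_+$, the three observations give all the assertions.

If $d=1$, then $\psi$ vanishes near $0$ and equals $1/t$ for $t\ge1$. With $\lambda=|u|^\alpha$, the Fourier transform of $\dot p$ is $-\alpha^{-1}\lambda\log\lambda\int ve^{-\lambda v}dG$. Let $\gamma(v)$ be $v$ times the density of $G$. For a constant $c_1$,

$$\lambda\log\lambda=\int_0^\infty(e^{-\lambda r}-1+\lambda r\mathbf 1_{r\le1})\frac{dr}{r^2}+c_1\lambda.$$

It follows that $\dot p=q_{\mu_*}$, where $\mu_*$ has density

$$-\frac1\alpha\Big\{\int_0^\infty[\gamma(w-r)-\gamma(w)+r\mathbf 1_{r\le1}\gamma'(w)]\frac{dr}{r^2}+c_1\gamma'(w)\Big\}.$$

This density is bounded, vanishes for $w<a$, and has integral zero. For $w>b$ it equals $-(V_0/\alpha)e(w)w^{-2}$, where $e$ is bounded and $e(w)\to1$ as $w\to\infty$.

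We cancel the part of $\mu_*$ on $[a,b]$ exactly and the part on $(b,\tau]$ approximately. With $\nu_w$ from Lemma 3(d), and $\nu'$ to be chosen, set

$$\nu=-\mu_*|_{[a,b]}+\int_b^\tau\nu_w\,d\mu_*(w)+\nu',\qquad\mu=\mu_*+\nu.$$

The substitution $x=\tau/w$ gives

$$\psi_\mu(t)=-\frac{V_0}\alpha\Big[\int_1^{\tau/b}A(x)e^x\,\mathcal T\theta_x(t)\,e(\tau/x)\,dx+\int_0^1e^{-xt}e(\tau/x)\,dx\Big]+\psi_{\nu'}(t).$$

Each Schwartz seminorm of $\theta_x$ is $O(e^{-x/3})$ for $x\ge1$. By Lemma 3 and dominated convergence, the first integral tends to $\chi(t)e^{-t}/t$ in $\mathcal S_+$. Since $\|e^{-x\,\cdot}\|_-=Cx^{-1/2}$, the second tends to $(1-e^{-t})/t$ in $\|\cdot\|_-$, and also at $t=0$.

The sum $\psi_\infty$ of these two limits is smooth on $\mathbb R$ and equals $1/t$ for $t\ge1$. Thus $\psi-\psi_\infty$ agrees on $[0,\infty)$ with some $\theta\in C_c^\infty(\mathbb R)$ that vanishes on $[1,\infty)$. By Lemma 3(c), we can choose $\nu'$ with $\psi_{\nu'}=-(V_0/\alpha)\mathcal T\theta$. Then $\psi_\mu\to-(V_0/\alpha)\psi$ in $\|\cdot\|_-$, and $\psi_\mu(0)\to0$.

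Let $\mu'=\mu-\mu_*|_{(\tau,\infty)}$. The function $\psi_{\mu'}$ is bounded in $\mathcal S_+$, so $\int q_{\mu'}^2=O(\tau^{-2})$. The remaining part of $\mu$ has total variation $O(1/\tau)$, and $\int f_w^2$ is bounded for $w\ge a$. Hence $\int q^2=O(\tau^{-2})$, and (14) applies. Finally,

$$\int v\,d\nu=\int_0^\infty\psi_{\mu'}-\int_a^\tau w\,d\mu_*=O(\log\tau).\qquad◇$$

We now complete the proof of Theorem 1. Choose $k$ so that $\tau=(1-\epsilon)\varrho\log n+O(1)$, and put $\zeta_n=n^{-1/2}\log n$. Then $\eta_n:=2\zeta_n\|\nu\|=O(n^{-\epsilon/3})$. For $|\zeta|\le\zeta_n$ and large $n$,

$$G_\zeta=(1-\eta_n)G+2\zeta_n|\nu|+\zeta\nu$$

is a probability measure on $[a,b]$. Draw $u_1,\dots,u_n$ independently from $G_\zeta$, independently of $Z$. Take the index $\alpha'=\alpha+d\zeta$, and set $\sigma^{\alpha'}=n^{-d\zeta/\alpha}u_i$ on the $i$th sampling interval. For large $n$, every realization belongs to $\mathcal D$. The variables $n^{1/\alpha}D_i$ are then iid with density $p_\zeta=\int f_{\alpha',v}\,dG_\zeta$.

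For $|y|\le n^{4/\alpha}$, property (ii) gives, uniformly,

$$p_\zeta=(1+o(1))p,\qquad|\partial_\zeta p_\zeta-q|\le C(\zeta_n+\eta_n)(\log n)^2p.$$

For $|y|>n^{4/\alpha}$ we have $|\partial_\zeta p_\zeta|\le C(\|\nu\|+\log|y|)p_\zeta$, so this region contributes $O(n^{-2})$ to the Fisher information. The information in one observation is therefore at most $(1+\epsilon+o(1))I_d/\tau$, uniformly in $\zeta$.

Give $\zeta$ the density $\zeta_n^{-1}\cos^2(\pi\zeta/(2\zeta_n))$, whose information is $\pi^2/\zeta_n^2=o(n/\tau)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a smooth function $F(\zeta)$ from below by $[\mathbb EF'(\zeta)]^2$ divided by the sum of the prior information and the mean sample information. Here this bound is at least

$$\frac{\tau\,[\mathbb EF'(\zeta)]^2}{(1+\epsilon+o(1))\,nI_d}.$$

For (ii), take $d=1$ and $F(\zeta)=\alpha+\zeta$. For (i) and (iii), take $F(\zeta)=n^{-d\zeta/\alpha}\int v\,dG_\zeta$. This differs from $V$ by $O(n^{-1/2})$ in mean square norm, which is negligible. By Lemma 5, $F'\to1$ when $d=0$, and $F'=-(V_0/\alpha+o(1))\log n$ when $d=1$. Up to the factor $1+\epsilon+o(1)$, the lower bounds for (i), (ii) and (iii) are

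$$\frac{\kappa_\alpha V_0\tau}n,\qquad\frac{\alpha^2\kappa_\alpha\tau}{nV_0},\qquad\frac{\kappa_\alpha V_0\tau\log^2n}n.$$

Under the prior, $V$ lies in any fixed neighbourhood of $V_0$ except with exponentially small probability, and estimators may be taken bounded. The weights in the theorem can thus be replaced by their values at $(\alpha,V_0)$. Let $\epsilon\downarrow0$, and let $[a,b]$ increase to $[\underline\sigma^\alpha,\bar\sigma^\alpha]$. ◇

### 5.5. Proof of Theorem 2

*Upper bounds.* Let $\delta=n^{-\iota}$ and $\lambda=u^\alpha/n\le1/(8b_*)$. Put $s_i=\sigma^\alpha((i-1)/n)$ and $x_i=1-e^{-\lambda s_i}$. For $0\le t\le1$, define

$$y(t)=\mathbb E_{i-1}[1-\cos u(X_{(i-1+t)/n}-X_{(i-1)/n})].$$

Property (iv) gives $0\le y\le b_*\lambda$ and

$$y(t)=\lambda\int_0^t\mathbb E_{i-1}\sigma^\alpha\Big(\frac{i-1+r}n\Big)dr-\lambda s_i\int_0^ty(r)\,dr+O(\delta\lambda^2).$$

By Gronwall's inequality, $y(t)=1-e^{-\lambda s_it}+O(\delta\lambda)$. Substituting this into the second integral yields

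$$\mathbb E_{i-1}\xi_i=\lambda\mathbb E_{i-1}v_i-(\lambda s_i-x_i)+O(\delta\lambda^2).\tag{15}$$

In particular, $\mathbb E_{i+l-1}\xi_{i+l}=x_i+O((l+1)\delta\lambda)$, and both this conditional mean and $x_i$ lie in $[0,b_*\lambda]$. For $P_{ij}=\prod_{l<j}\xi_{i+l}$, successive conditioning gives

$$\mathbb E_{i-1}P_{ij}=x_i^j+O\big(j^2\delta\lambda(b_*\lambda)^{j-1}\big),\qquad\mathbb EP_{ij}^2\le(2b_*\lambda)^j.$$

Since $\sum_{j\ge2}x_i^j/j=\lambda s_i-x_i$, it follows from (15) that

$$\sum_{j=1}^pj^{-1}\mathbb E_{i-1}P_{ij}=\lambda\mathbb E_{i-1}v_i+O(\delta\lambda^2+\lambda8^{-p}).$$

For fixed $j$, the variables $P_{ij}-\mathbb E_{i-1}P_{ij}$ are orthogonal at lags of $j$ or more. Their total contribution to $\Psi(u)$ thus has $L^2$ norm at most $C\sum_j[(2b_*\lambda)^j/(jn)]^{1/2}\le C\sqrt{\lambda/n}$. Also, $n^{-1}\sum_{i\le n-p}\mathbb E_{i-1}v_i$ differs from $V$ by $O(n^{-1/2})$ in $L^2$. Hence

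$$\mathbb E[\Psi(u)/\lambda-V]^2\le C[\delta^2\lambda^2+(n\lambda)^{-1}].\tag{16}$$

When $\lambda\asymp\ell$, the right side is $O(r_n^2)$. By Lemma 1, outside an event of probability $O(n^{-2})$, both $N$ and $N+1$ belong to a deterministic set of boundedly many indices $j$, all with $\lambda_j\asymp\ell$ and $\lambda_j\le1/(8b_*)$. The errors of the projected estimators (9) are then at most $C\sum_j|\Psi(2^j)/\lambda_j-V|$, summed over that set. The upper bounds follow from (16).

*Lower bounds.* We first bound a chi-squared distance. Let $\tau\ge1$ and $\eta>0$. Suppose that two densities differ by a function $q$ with Fourier transform $L(|u|^\alpha)$, where $L$ is analytic in the sector of property (iii) and

$$|L(\lambda)|\le C\frac\eta\tau\min\{|\tau\lambda|^{1/4},|\tau\lambda|^{3/4}\}\,e^{-c|\lambda|}.\tag{17}$$

Apply (iii) with $\gamma=1/4$ and with $\gamma=3/4$. With $z=\tau(1+|y|)^{-\alpha}$, this gives $|q(y)|\le C(\eta/\tau)(1+|y|)^{-1}\min\{z^{1/4},z^{3/4}\}$. Therefore

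$$\int\frac{q^2}{f_1}\le C\frac{\eta^2}\tau\int_0^\infty\min\{z^{1/2},z^{3/2}\}\frac{dz}{z^2}\le C\frac{\eta^2}\tau.\tag{18}$$

If one of the densities is at least $cf_1$ and $n\eta^2/\tau$ is a small enough constant, the laws of $n$ iid observations from them are within total variation distance $1/2$.

Assume first that $\iota<1/2$. Fix $\alpha$, interior to $\mathcal I$ when the index is estimated, and $w$ with $\underline\sigma^\alpha<2w<\bar\sigma^\alpha$. For small constants $c_2,c_3>0$, put

$$h=c_2n^{-\iota}\le w/2,\qquad\tau=n^{(1-2\iota)/3},\qquad\eta=c_3h/\tau.$$

Then $\eta\asymp r_n$ and $n\eta^2/\tau=c_2^2c_3^2$. Let $\varphi$ be a smooth probability density supported in $(1/2,1)$, and define

$$\sigma^\alpha((i-1+t)/n)=2w+\varepsilon_ih\varphi(t),\qquad0\le t\le1.\tag{19}$$

The sign $\varepsilon_i$ is chosen at the midpoint of the interval. Let $W_i=n^{1/\alpha}(X_{(i-1/2)/n}-X_{(i-1)/n})$, which has density $f_w$. Given an even function $g$ with $|g|\le f_w/2$, use an independent $\mathcal F_0$-measurable uniform variable to arrange that

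$$\mathbb P(\varepsilon_i=\pm1\mid W_i)=\tfrac12\big[1\pm g(W_i)/f_w(W_i)\big].$$

For small $c_2$, this volatility belongs to $\mathcal P_\iota$. The pairs $(Y_i,v_i)$ are iid, the density of $Y_i$ is at least $cf_1$, and $\mathbb Ev_i=2w+h\int g$. Write $\lambda=|u|^\alpha$, and let $\tilde g(\lambda)$ be the Fourier transform of $g$. The characteristic function of $Y_i$ is

$$Q(\lambda)-\tilde g(\lambda)e^{-w\lambda}\sinh h\lambda,\qquad Q(\lambda)=e^{-2w\lambda}\cosh h\lambda.\tag{20}$$

For $V$, compare $g=0$ with $g=c_3f_\tau/\tau$. By property (ii), $g\le f_w/2$ for small $c_3$. The characteristic functions differ by $(c_3/\tau)e^{-(\tau+w)\lambda}\sinh h\lambda$, which satisfies (17). The means of $V$ differ by $\eta$, while its standard deviation in each model is $O(hn^{-1/2})=o(\eta)$. Le Cam's two-point argument gives a mean squared error of at least $c\eta^2$.

For $\alpha$, the first model is (19), with $g$ to be chosen. The second has index $\alpha'=(1+\eta)\alpha$ and independent symmetric signs, and $\sigma^{\alpha'}$ equals $(\tau/n)^\eta$ times the right side of (19). It is admissible for large $n$ because $\eta\log n\to0$. In the second model, $n^{1/\alpha}D_i$ has characteristic function $Q(\lambda(\tau\lambda)^\eta)$. Set

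$$\Delta(\lambda)=Q(\lambda)-Q(\lambda(\tau\lambda)^\eta)=-\log(\tau\lambda)\int_0^\eta\lambda^{(s)}Q'(\lambda^{(s)})\,ds,\qquad\lambda^{(s)}=\lambda(\tau\lambda)^s.$$

We have $|Q'(z)|\le Ce^{-1.5w\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$. Let $\lambda$ lie in the sector and let $n$ be large. If $|\tau\lambda|\ge1$, then $\operatorname{Re}\lambda^{(s)}\ge0.9\operatorname{Re}\lambda$ and $|\lambda^{(s)}|\le2|\lambda|(1+|\lambda|)$. If $|\tau\lambda|<1$, then $\operatorname{Re}\lambda^{(s)}\ge0$ and $|\lambda^{(s)}|\le|\lambda|\le1$. In both cases,

$$|\Delta(\lambda)|\le C\eta|\lambda|\big(1+|\log|\tau\lambda||\big)e^{-1.3w\operatorname{Re}\lambda}.\tag{21}$$

Now choose $g$ by

$$\tilde g(\lambda)=\frac{e^{w\lambda}\Delta(\lambda)}{\sinh h\lambda}\Big(\frac{\tau\lambda}{1+\tau\lambda}\Big)^2.$$

In the sector, $|\sinh h\lambda|\ge h|\lambda|/\sqrt2$. Since $(1+|\log x|)\min\{1,x^2\}\le Cx$ for $x>0$, (21) gives $|\tilde g(\lambda)|\le C(\eta\tau/h)|\lambda|e^{-c|\lambda|}$. By properties (ii) and (iii), $|g|\le Cc_3f_w\le f_w/2$ for small $c_3$. By (20), the characteristic functions in the two models differ by

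$$\Delta(\lambda)\,\frac{1+2\tau\lambda}{(1+\tau\lambda)^2},$$

which satisfies (17) in view of (21). The indices differ by $\alpha\eta\asymp r_n$, and the two-point argument applies again.

Finally, if $\iota\ge1/2$, take $h=0$, $g=0$, $\tau=1$ and $\eta=c_3n^{-1/2}$, so that the volatilities are constant. For $\alpha$, the characteristic functions differ by $\Delta$, which now satisfies (17). For $V$, compare $\sigma^\alpha=2w$ with $\sigma^\alpha=2w+\eta$. The difference $e^{-2w\lambda}(1-e^{-\eta\lambda})$ also satisfies (17). In both cases (18) gives the lower bound $c/n$. ◇
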